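\documentclass[twoside]{article}
\usepackage[margin=3.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\spann}{\operatorname{span}}

\title{A Phase Inequality for Weighted and Deflated GMRES,\\
Leading to Provable Recycling for\\ Non-Hermitian Positive Definite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequences of linear systems are considered whose matrix $A$ has a positive definite Hermitian part $M$ and an arbitrary skew-Hermitian part $N$. GMRES is preconditioned and weighted by a Hermitian positive definite matrix $H$, and arithmetic is exact. Spillane and Szyld proposed to deflate the dominant eigenvectors of $Nz=\lambda Mz$, which must first be computed. We show that this computation can be dispensed with. Let each solve hand the $s$ dominant Ritz vectors of this pencil to the next one, which takes no further product with $A$ or $H$. Then any $p$ right-hand sides are solved to relative residual $\eps$ in at most
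\[
2m+5\,p\,\kappa(HM)\sqrt{1+|\lambda_{m+1}|^2}\,\log(4/\eps)
\]
iterations in total, for every $m\le s$. Moreover, all but a bounded number of the solves obey the field-of-values bound of exact deflation, with an arbitrarily small loss in the threshold. Extensions cover changing matrices and comparison with arbitrary deflation spaces. Finally, consider complex matrices $I+N$ with prescribed bounds on the $|\lambda_j|$, small $\eps$, and large enough $s$. In the worst case over these matrices, no randomized matrix-vector algorithm improves on the count above by more than a constant factor and an additive term $O(p\log(1/\eps))$.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper is concerned with the solution of linear systems
\begin{equation}\label{eq:sys}
Ax^{(i)}=b^{(i)},\quad i=1,\dots,p,\qquad A\in\C^{n\times n},
\end{equation}
where each right-hand side may depend on the earlier solutions. We write $A=M+N$, with $M$ Hermitian and $N$ skew-Hermitian. Throughout, $M$ is assumed Hermitian positive definite (hpd), and $A$ is then called positive definite (pd). There is no assumption on the size of $N$ or on the normality of $A$.

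Spillane and Szyld \cite{SS1}, building on \cite{EES,Sp}, accelerate GMRES \cite{SaSc} for such matrices with three tools:
\begin{itemize}
\item an hpd preconditioner $H$ for which $\kappa=\kappa(HM)$ is moderate,
\item the inner product induced by $H$,
\item deflation of the eigenvectors of $Nz=\lambda Mz$ that belong to the $m$ largest $|\lambda_j|$.
\end{itemize}
They prove that $O(\kappa(1+|\lambda_{m+1}|^2)\log(1/\eps))$ iterations then suffice for each system, and they sharpen this with polynomial bounds in \cite{SS2}. Both results take the eigenvectors as given. As noted in \cite{SS1}, the practical value of the approach depends on whether the cost of the eigenproblem can be recovered.

The usual way to avoid an eigenproblem is recycling, in which the deflation space is extracted from earlier solves and truncated to a fixed dimension; see \cite{dS96,dS99,Morgan,Parks,SYEG} and the survey \cite{SSK}, which remarks on how little convergence analysis is available. Analyses such as \cite{Parks,SEM,SiSz} describe what happens once a good approximation of an invariant subspace is at hand. They do not show that the method will find one. For non-Hermitian matrices there is a basic obstacle. Ritz and harmonic Ritz values do not interlace, so that nothing obviously prevents a truncation from undoing earlier progress.

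Our objective is to show that the pencil of \cite{SS1} removes this obstacle. We attach to each subspace a number $\Psi$, which measures how much of the dominant part of the pencil it contains, and establish three facts. Because the weight equals the preconditioner, the value of $\Psi$ on a new search space is added to its value on the deflation space. Truncation to dominant Ritz vectors does not decrease $\Psi$. A solve can be slow only if $\Psi$ is large on its search space. Since $\Psi\le m$, the delays of all the solves together are bounded, however many systems there are.

These facts are proved in Sections~\ref{sec:phase} and~\ref{sec:new}. They lead to the main result, Theorem~\ref{th:main}: with $s$ recycled vectors, the total number of iterations is at most
\begin{equation}\label{eq:intro}
\min_{0\le m\le s}\Big\{2m+5\,p\,\kappa\sqrt{1+|\lambda_{m+1}|^2}\,\log(4/\eps)\Big\}.
\end{equation}
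Thus each outlying eigenvalue is charged two iterations, once for the whole sequence. No spectral gap is needed, and the size of the outliers does not appear. The method does not know $m$, and it never applies $A^*$ or $M^{-1}$. Theorem~\ref{th:fov} shows that, in the long run, the field-of-values bound of exact deflation is attained without a loss in the constant. Theorem~\ref{th:vary} treats changing matrices. In Section~\ref{sec:any}, a second selection rule is compared with every deflation space whose deflated field of values lies in a polygon with prescribed side directions.

Section~\ref{sec:lower} contains a lower bound for complex matrices $I+N$ with prescribed bounds on the $|\lambda_j|$. For small $\eps$ and large enough $s$, it matches \eqref{eq:intro} up to a constant factor and a term $O(p\log(1/\eps))$. It applies to all randomized algorithms, including those that compute eigenvectors first. In Section~\ref{sec:cdr} we apply the results to convection-diffusion-reaction problems.

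Several ingredients have a history. Lemma~\ref{lem:super} is a block form of the majorization of eigenvalue arguments by canonical angles, or phases, which goes back to Horn and Steinberg \cite{HS}; see also \cite{FJ,WCKQ}. For a single system, the small cost of large outliers is a familiar form of superlinear convergence \cite{AL,Moret,Widlund}, and Lemma~\ref{lem:cycle} is of this type. The lower bound uses the conditioning technique of \cite{BHSW,SER}. The closest lower bound that we know is \cite[Theorem 1.4]{DEM}. It concerns one right-hand side and a single outlier threshold, with the dimension free to be large.

In summary, the contribution is an a priori convergence theory for a recycling method of fixed memory, valid for all pd matrices and all sequences of right-hand sides, together with a lower bound. Arithmetic is exact throughout, and cost is measured in iterations or matrix-vector products.

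\section{Preliminaries}

We write $\re X=(X+X^*)/2$, and $\|x\|_H=(x^*Hx)^{1/2}$. Other norms are Euclidean or spectral unless indicated. The set of polynomials $q$ of degree at most $j$ with $q(0)=1$ is $\mathbb P_j$.

The eigenvalues of $Nz=\lambda Mz$ are purely imaginary. We order them so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$, and set $\lambda_j=0$ for $j>n$. If the columns of $U$ are a basis of a subspace $\cU$, then
\begin{equation}\label{eq:ritz}
U^*NU\,y=\mathrm i\mu\;U^*MU\,y
\end{equation}
is a Hermitian-definite eigenproblem for the real number $\mu$. We call its eigenvalues $\mu_j(\cU)$ the \emph{Ritz values} of $\cU$, the vectors $Uy$ its \emph{Ritz vectors}, and the numbers $\theta_j(\cU)=\arctan\mu_j(\cU)$ its \emph{phases}. The following facts are standard.
\begin{itemize}
\item[(R1)] The Ritz values of a span of Ritz vectors are the corresponding Ritz values.
\item[(R2)] When a subspace is enlarged, its $j$-th largest Ritz value does not decrease, and its $j$-th smallest does not increase.
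\item[(R3)] Consequently, no subspace has more than $m$ Ritz values of modulus larger than $|\lambda_{m+1}|$.
\end{itemize}

We also use the theorem of Crouzeix and Palencia \cite{CP}: if the field of values of a matrix $G$ lies in a compact set $\Omega$, then $\|q(G)\|\le(1+\sqrt2)\max_\Omega|q|$ for every polynomial $q$. For a compact convex $\Omega$ with $0\notin\Omega$, the iteration count that it guarantees is
\[
k(\Omega,\eps)=\min\Big\{j:\ (1+\sqrt2)\min_{q\in\mathbb P_j}\max_{z\in\Omega}|q(z)|\le\eps\Big\}.
\]

\subsection{Weighted and deflated GMRES}

Let $H$ be hpd, $a=\lambda_{\min}(HM)$ and $\kappa=\lambda_{\max}(HM)/a$. Let $Z$ be a basis of a deflation space $\cZ$. As in \cite{SS1}, set
\[
Y=HAZ,\qquad P_D=I-AZ(Y^*AZ)^{-1}Y^*,
\]
with $P_D=I$ if $\cZ=\{0\}$. This is the $H$-orthogonal projection along $A\cZ$. Given $x_0$, let $r_0=P_D(b-Ax_0)$ and
\[
\cS_k=H\,\spann\{r_0,\,P_DAHr_0,\,\dots,\,(P_DAH)^{k-1}r_0\}.
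\]
For $k\ge1$, the $k$-th iterate of weighted, preconditioned and deflated GMRES (WPD-GMRES) minimizes $\|b-Ax\|_H$ over $x_0+\cZ+\cS_k$. Its residual $r_k$ satisfies
$\|r_k\|_H=\min_{q\in\mathbb P_k}\|q(P_DAH)r_0\|_H$.
A run of $k$ iterations with fixed $\cZ$ is called a \emph{cycle}, and $\cS_k$ is its \emph{search space}.

For the analysis it is convenient to set
\begin{equation}\label{eq:hat}
B=H^{1/2}AH^{1/2},\qquad \Pi=H^{1/2}P_DH^{-1/2},\qquad \hat r_0=H^{1/2}r_0 .
\end{equation}
Then $\Pi$ is the orthogonal projection onto $(H^{1/2}A\cZ)^\perp$. The cycle is Euclidean GMRES for the operator $B'=\Pi B|_{\range\Pi}$ and the residual $\hat r_0$. If $\cK_k$ is its Krylov space, then $\cS_k=H^{1/2}\cK_k$. Since $B'$ is a compression of $B$, we have $\re B'\ge aI$ and $\|B'^{-1}\|\le1/a$.

\begin{lemma}\label{lem:basic}
Let $k\ge1$ and $r_{k-1}\neq0$. Then $y^*Az=0$ for all $y\in\cS_k$ and $z\in\cZ$. Moreover, $\cS_k$ has a basis $S$ for which $G=S^*AS$ is a $k\times k$ unreduced upper Hessenberg matrix, $aI\le\re G\le\kappa aI$, and
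\[
\|r_j\|_H=\|r_0\|_H\,\min_{q\in\mathbb P_j}\|q(G)e_1\|,\qquad 0\le j<k.
\]
\end{lemma}

\begin{proof}
Write $y=Hv$ with $v\in\range P_D=\ker Y^*$. Then $y^*AZ=v^*Y=0$. If $\dim\cK_k<k$, then $\cK_{k-1}$ is invariant under the nonsingular operator $B'$, and $r_{k-1}=0$. Hence $\dim\cK_k=k$. Let $V$ be the Arnoldi basis of $\cK_k$ and $S=H^{1/2}V$. Then $G=V^*BV$ is the Arnoldi matrix, and $q(B')\hat r_0=\|\hat r_0\|\,Vq(G)e_1$ whenever $\deg q<k$. The eigenvalues of $\re B$ are those of $HM$.
\end{proof}

\begin{remark}
The relation $y^*Az=0$ is where the choice of weight matters. With another weight $W$, the residuals are $W$-orthogonal to $A\cZ$, and the relation is lost in general.
\end{remark}

\section{A phase inequality and the convergence of one cycle}\label{sec:phase}

\begin{lemma}[Phase inequality]\label{lem:super}
Let $A$ be pd, and let $\cU,\cV$ be subspaces with $v^*Au=0$ for all $u\in\cU$ and $v\in\cV$. Let $\varphi$ be convex and nondecreasing on $[0,\pi/2)$, with $\varphi(0)=0$. Then
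\[
\sum_j\varphi(|\theta_j(\cU)|)+\sum_j\varphi(|\theta_j(\cV)|)\le\sum_j\varphi(|\theta_j(\cU+\cV)|).
\]
\end{lemma}

\begin{proof}
The sum $\cU+\cV$ is direct because $A$ is pd. For a pd matrix $X$, let $\Theta(X)$ be the sum of the phases of the pencil formed by its skew-Hermitian and Hermitian parts. This is a continuous function of $X$. It is also an argument of $\det X$, because $\det X=\det(\re X)\prod_j(1+\mathrm i\mu_j)$.

Let $U$ and $V$ be bases of any subspaces of $\cU$ and $\cV$, respectively, and let
\[
X_t=\begin{pmatrix}U^*AU&t\,U^*AV\\0&V^*AV\end{pmatrix},\qquad 0\le t\le1 .
\]
Both $X_0$ and $X_1=[U\ V]^*A[U\ V]$ are pd, and hence so is every $X_t$. As $\det X_t$ does not depend on $t$, neither does $\Theta(X_t)$. Therefore
\begin{equation}\label{eq:additive}
\Theta(X_1)=\Theta(U^*AU)+\Theta(V^*AV).
\end{equation}

Now fix $\theta\in[0,\pi/2)$. Let $U$ and $V$ consist of the Ritz vectors of $\cU$ and $\cV$ with phase larger than $\theta$, and let $\mathcal W=\range[U\ V]$. By (R1), \eqref{eq:additive} and (R2),
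\[
\sum_j(\theta_j(\cU)-\theta)_++\sum_j(\theta_j(\cV)-\theta)_+
=\sum_j(\theta_j(\mathcal W)-\theta)\le\sum_j(\theta_j(\cU+\cV)-\theta)_+ .
\]
The same argument applies to the phases below $-\theta$. Adding the two inequalities proves the lemma for $\varphi(x)=(x-\theta)_+$. Every admissible $\varphi$ is an integral of such functions against a positive measure.
\end{proof}

\begin{definition}\label{def:Psi}
For a threshold $\tau\ge0$, let
\[
\psi(\mu)=\frac{(\arctan|\mu|-\arctan\tau)_+}{\pi/2-\arctan\tau}\in[0,1),
\qquad \Psi(\cU)=\sum_j\psi(\mu_j(\cU)).
\]
\end{definition}

By (R2), $\Psi$ does not decrease when the subspace is enlarged. By (R3), $\Psi\le m$ if $\tau\ge|\lambda_{m+1}|$. We also have
\begin{equation}\label{eq:psi}
1-\psi(\mu)\le\sqrt{\frac{1+\tau^2}{1+\mu^2}}\qquad\text{for }|\mu|\ge\tau .
\end{equation}
To see this, put $\alpha(\mu)=\pi/2-\arctan|\mu|$. The left side is $\alpha(\mu)/\alpha(\tau)$, the right side is $\sin\alpha(\mu)/\sin\alpha(\tau)$, and $(\sin x)/x$ decreases on $(0,\pi/2]$.

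The next lemma says that a cycle can be slow only if its own search space has large Ritz values. It assumes nothing about the deflation space.

\begin{lemma}\label{lem:cycle}
Consider a cycle of $k\ge1$ iterations with $\xi=\|r_{k-1}\|_H/\|r_0\|_H>0$, and let $\mu_1,\dots,\mu_k$ be the Ritz values of $\cS_k$. Then
\begin{equation}\label{eq:cycle1}
\sum_{j=1}^k\log\Big(1+\frac{u^2}{1+\mu_j^2}\Big)\le4\kappa u\log(4/\xi)\qquad\text{for all }u>0 .
\end{equation}
In particular, for every threshold $\tau\ge0$,
\begin{equation}\label{eq:cycle2}
k\le2\Psi(\cS_k)+5\kappa\sqrt{1+\tau^2}\,\log(4/\xi).
\end{equation}
\end{lemma}

\begin{proof}
Let $G$ be as in Lemma~\ref{lem:basic}. Then $\xi$ is the distance from $e_1$ to the hyperplane $G\spann\{e_1,\dots,e_{k-1}\}$. If $w$ is a unit normal to this hyperplane, then $|w^*e_1|=\xi$, and $w^*G$ is a multiple of $e_k^*$. Define
\[
f(z)=w^*G(G+zI)^{-1}e_1 .
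\]
The $(k,1)$ entry of the adjugate of $G+zI$ is, up to sign, the product of the subdiagonal entries of $G$. It does not depend on $z$. Since $|f(0)|=\xi$, it follows that
\[
|f(z)|=\xi/|\det(I+zG^{-1})| .
\]
For $\re z\ge-a/2$ we have $\|(G+zI)^{-1}\|\le2/a$, as well as $|z|\le|z+a|$ and $a/2\le|z+a|$. Hence
\[
|f(z)|\le\|I-z(G+zI)^{-1}\|\le1+2|z|/a\le4|1+z/a| .
\]
Thus $h(z)=\log\big(4|1+z/a|/|f(z)|\big)$ is nonnegative and harmonic in the half-plane $\re z>-a/2$, and $h(0)=\log(4/\xi)$. Harnack's inequality for this half-plane gives $h(t)\le(1+2t/a)\,h(0)$ for $t>0$. Therefore
\begin{equation}\label{eq:harnack}
\log|\det(I+tG^{-1})|\le h(t)-h(0)\le\frac{2t}{a}\log(4/\xi).
\end{equation}

Since $\re G>0$, we have $(G+tI)^*(G+tI)\ge G^*G+t^2I$. In terms of the singular values of $G$, this gives
\[
|\det(I+tG^{-1})|^2\ge\prod_j\big(1+t^2/\sigma_j(G)^2\big).
\]
Moreover, $G=F^{1/2}(I+\mathrm iC)F^{1/2}$, where $F=\re G$ and $C$ is Hermitian with eigenvalues $\mu_j$. With the $\mu_j$ ordered by modulus, $\sigma_j(G)\le\kappa a(1+\mu_j^2)^{1/2}$. The choice $t=\kappa au$ in \eqref{eq:harnack} now yields \eqref{eq:cycle1}.

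For \eqref{eq:cycle2}, take $u=2\sqrt{1+\tau^2}$ and $x_j=1-\psi(\mu_j)\in(0,1]$. By \eqref{eq:psi} and the concavity of the logarithm, the $j$-th term of \eqref{eq:cycle1} is at least
\[
\log(1+4x_j^2)\ge x_j^2\log5\ge(2x_j-1)\log5=(1-2\psi(\mu_j))\log5 .
\]
Sum over $j$ and use $8/\log5<5$.
\end{proof}

\section{A new recycling method}\label{sec:new}

\subsection{Choice of recycle space and convergence of WPD-GMRES}

\begin{definition}[Pencil recycling]\label{def:method}
Fix an integer $s\ge0$ and a tolerance $0<\eps<1$. Start with $\cZ=\{0\}$. Solve the systems \eqref{eq:sys} in turn by WPD-GMRES, each from a zero initial vector, and stop as soon as the residual satisfies $\|r\|_H\le\eps\|b^{(i)}\|_H$. Restarts are allowed. After each cycle, with search space $\cS$, solve \eqref{eq:ritz} on $\cZ+\cS$. Replace $\cZ$ by the span of $s$ Ritz vectors whose Ritz values are largest in modulus, or by $\cZ+\cS$ if this has dimension at most $s$.
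\end{definition}

This is the scheme of \cite{dS96,Parks}, with the weight $H$ and a different selection rule. If $Z$, $AZ$ and $HAZ$ are stored, the update needs no product with $A$ or $H$ beyond those of the cycle. Indeed, the cycle has already formed $AS$, and the Arnoldi relation gives $HAS$. The additional work is a dense Hermitian-definite eigenproblem of order at most $s+k$, together with the inner products and linear combinations of $O(s+k)$ vectors.

\begin{lemma}\label{lem:budget}
Let $0\le m\le s$ and $\tau\ge|\lambda_{m+1}|$. The search spaces $\cS^{(1)},\cS^{(2)},\dots$ of all the cycles, over all the systems, satisfy
\[
\sum_c\Psi(\cS^{(c)})\le\Psi(\C^n)\le m .
\]
\end{lemma}

\begin{proof}
Let $\cZ^{(c)}$ be the deflation space of cycle $c$. By (R3), the space $\cZ^{(c)}+\cS^{(c)}$ has at most $s$ Ritz values of modulus larger than $\tau$. The update keeps all of them. By (R1) and Lemmas~\ref{lem:basic} and~\ref{lem:super},
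\begin{equation}\label{eq:step}
\Psi(\cZ^{(c+1)})=\Psi(\cZ^{(c)}+\cS^{(c)})\ge\Psi(\cZ^{(c)})+\Psi(\cS^{(c)}).
\end{equation}
Sum over $c$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $A$ be pd and $H$ be hpd. Apply pencil recycling to any $p$ right-hand sides, and let $T$ be the total number of iterations. For $0\le m\le s$, put $\Lambda_m=5\kappa\sqrt{1+|\lambda_{m+1}|^2}$.
\begin{enumerate}
\item Without restarts, $T\le2m+p\,\Lambda_m\log(4/\eps)$.
\item With restarts every $\ell\ge3\Lambda_m$ iterations, $T\le4m+2p\,\Lambda_m\log(4/\eps)$.
\end{enumerate}
\end{theorem}

In the second case only $O(s+\ell)$ vectors are stored, independently of $p$ and $\eps$.

\begin{proof}
Take $\tau=|\lambda_{m+1}|$. Suppose that one of the systems, with right-hand side $b$, takes $k\ge1$ iterations in $\gamma$ cycles. Apply \eqref{eq:cycle2} to each of these cycles. Residual norms never increase, the first one is at most $\|b\|_H$, and the last but one exceeds $\eps\|b\|_H$. The product of the ratios $\xi$ is therefore larger than $\eps$, and
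\[
k\le2\sum_c\Psi(\cS^{(c)})+\Lambda_m\log(4/\eps)+(\gamma-1)\Lambda_m\log4 ,
\]
where the sum is over the cycles of this system. In case 1, $\gamma=1$. In case 2, $\gamma-1\le k/\ell$, and the last term is at most $k/2$. Sum over the systems and apply Lemma~\ref{lem:budget}. The same estimate bounds every initial part of the run, so the run does terminate.
\end{proof}

The constants in Theorem~\ref{th:main} are not sharp, and neither is the linear dependence on $\kappa$ when $N$ is small. The next result recovers the field-of-values bound of exact deflation. Let
\[
\Omega_\tau=\{z:\ a\le\re z\le\kappa a,\ \ |\im z|\le\tau\re z\}.
\]
If the eigenvectors with $|\lambda_j|>\tau$ are deflated exactly, the field of values of $B'$ lies in $\Omega_\tau$; see \cite[Theorem 3.3 and its proof]{SS2}. The resulting guarantee is $k(\Omega_\tau,\eps)$ iterations for each system.

\begin{theorem}\label{th:fov}
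Let $A$ be pd, $H$ be hpd, $0\le m\le s$ and $\delta>0$. Define $\tau'>0$ by $1+\tau'^2=(1+\delta)^2(1+|\lambda_{m+1}|^2)$. In any run of pencil recycling, at most $m(1+1/\delta)$ cycles have more than $k(\Omega_{\tau'},\eps)$ iterations.
\end{theorem}

\begin{proof}
Consider a cycle of $k>k(\Omega_{\tau'},\eps)$ iterations. Suppose that all the Ritz values of its search space have modulus at most $\tau'$. Then the field of values of $G$ lies in $\Omega_{\tau'}$. By Lemma~\ref{lem:basic} and the Crouzeix--Palencia bound, $\|r_{k-1}\|_H\le\eps\|r_0\|_H$, so the method would have stopped earlier.

Hence some Ritz value has modulus larger than $\tau'$. With $\tau=|\lambda_{m+1}|$, inequality \eqref{eq:psi} gives $\Psi(\cS_k)\ge\psi(\tau')\ge\delta/(1+\delta)$. Now apply Lemma~\ref{lem:budget}.
\end{proof}

\begin{remark}
Without restarts, each system is one cycle, and the long ones can be bounded by \eqref{eq:cycle2}. This gives
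\[
T\le p\,k(\Omega_{\tau'},\eps)+2m+m(1+1/\delta)\Lambda_m\log(4/\eps),
\]
where only the first term grows with $p$.
\end{remark}

\begin{remark}
We do not claim that $\cZ$ converges to the dominant eigenspace. It need not do so, since the right-hand sides may never excite an eigenvector. What the proof shows is that every delay is matched by a permanent gain in $\Psi$.
\end{remark}

\subsection{Changing matrices and preconditioners}

Now let system $i$ have its own pd matrix $A_i=M_i+N_i$ and its own hpd preconditioner $H_i$, and let $\kappa_i=\kappa(H_iM_i)$. The weight, the stopping test and the update for system $i$ use these matrices. When they change, the stored products with $Z$ must be refreshed. This takes up to $s$ products with each matrix, which are not counted as iterations below.

\begin{theorem}\label{th:vary}
Apply pencil recycling without restarts, and let $0\le m\le s$.
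\begin{enumerate}
\item Suppose that each pencil $(N_i,M_i)$ has at most $m$ eigenvalues of modulus larger than $\tau\ge0$. Let
\[
d_i=\big(\log\lambda_{\max}(M_i^{-1}M_{i+1})\big)_++\frac{\rho\big(M_i^{-1}(N_{i+1}-N_i)\big)}{\sqrt{1+\tau^2}},
\]
where $\rho$ is the spectral radius. Then
\[
T\le2m\Big(1+\sum_{i<p}d_i\Big)+5\sqrt{1+\tau^2}\,\log(4/\eps)\sum_{i\le p}\kappa_i .
\]
\item Suppose that $A_i=M+\eta_iN$ with arbitrary $\eta_i\ge1$, and let $\tau=|\lambda_{m+1}|$ for the pencil $(N,M)$. Then
\[
T\le2m+5\sqrt{1+\tau^2}\,\log(4/\eps)\sum_{i\le p}\eta_i\kappa_i .
\]
\end{enumerate}
\end{theorem}

Neither bound has a term for the variation of $H_i$, and the second has none for the variation of $\eta_i$.

\begin{proof}
1. Let $\Psi_i$ be defined by $A_i$ and $\tau$. Inequality \eqref{eq:step} holds for system $i$ with $\Psi_i$, and $\Psi_i\le m$. In view of \eqref{eq:cycle2}, it suffices to show that $\Psi_{i+1}(\cZ)\ge\Psi_i(\cZ)-md_i$ for every $\cZ$.

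For $x>\tau$ we have $\psi'(x)\le\sqrt{1+\tau^2}/(1+x^2)$, because $\alpha(\tau)\ge\sin\alpha(\tau)$. Hence $\psi'(x)\le(1+\tau^2)^{-1/2}$ and $x\psi'(x)\le1$. Write $d_i=\beta_1+\beta_2/\sqrt{1+\tau^2}$, following its definition. Let $\mu>\tau$ be the $j$-th largest Ritz value of $\cZ$ for $A_i$. If $\mu\le\beta_2$, then $\psi(\mu)\le d_i$. Otherwise, on a $j$-dimensional subspace of $\cZ$,
\[
-\mathrm iN_{i+1}\ge(\mu-\beta_2)M_i\ge e^{-\beta_1}(\mu-\beta_2)M_{i+1}.
\]
The $j$-th largest Ritz value $\mu'$ for $A_{i+1}$ is then at least $e^{-\beta_1}(\mu-\beta_2)$. The two bounds on $\psi'$ give $\psi(\mu')\ge\psi(\mu)-d_i$. Ritz values below $-\tau$ are treated in the same way. At most $m$ terms of $\Psi_i(\cZ)$ are nonzero, and the claim follows.

2. Let $\Psi$ be defined by $(N,M)$ and $\tau$. The pencil of $M+\eta N$ has the same Ritz vectors, and Ritz values $\eta\mu_j$. In terms of $\theta=\arctan(\eta|\mu|)$, we have $\arctan|\mu|=\arctan(\eta^{-1}\tan\theta)$. The derivative of this function of $\theta$ is $\eta/(\eta^2\cos^2\theta+\sin^2\theta)$, which is nondecreasing for $\eta\ge1$. So $\psi(\mu)$ is a convex nondecreasing function of $\theta$ that vanishes at $0$. Lemma~\ref{lem:super}, applied to $A_i$, therefore gives \eqref{eq:step} for $\Psi$.

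Finally, use \eqref{eq:cycle1} with $u=2\eta_i\sqrt{1+\tau^2}$. Since $1+\eta_i^2\mu^2\le\eta_i^2(1+\mu^2)$, the proof of \eqref{eq:cycle2} goes through with $\kappa$ replaced by $\eta_i\kappa_i$.
\end{proof}

\subsection{Real-valued case}

If the matrices and right-hand sides are real, the method can be run in real arithmetic. The nonzero Ritz values of a real subspace come in pairs $\pm\mu$, with complex conjugate Ritz vectors. As in \cite{SS1}, one keeps the real and imaginary parts of one vector from each of the $\lfloor s/2\rfloor$ dominant pairs. The number of Ritz values of modulus larger than $\tau$ is even and at most $s$, so all of them are retained. Theorems~\ref{th:main}--\ref{th:vary} hold unchanged.

\section{Comparison with arbitrary deflation spaces}\label{sec:any}

Deflation is also used to remove small eigenvalues of $HM$, which the pencil does not detect. A second selection rule deals with these, and more generally with any deflation space that improves the field of values. Here $A$ and $H$ are fixed, and we use the notation \eqref{eq:hat}.

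\begin{definition}[Directional recycling]
Fix complex numbers $\omega_1,\dots,\omega_J$ of modulus one, and let $F_l=\re(\bar\omega_lB)$. Proceed as in Definition~\ref{def:method}, with the following update. For each $l$, compress $F_l$ to the space $H^{1/2}A(\cZ+\cS)$, and select the eigenvectors of its $s$ largest eigenvalues, or all of them if there are fewer. The new $\cZ$ is spanned by the preimages in $\cZ+\cS$ of all the selected vectors.
\end{definition}

At most $Js$ vectors are recycled, and $H^{1/2}$ is never needed. If $U$ is a basis of $\cZ+\cS$, the compressions are determined by $(HAU)^*A(HAU)$ and $(AU)^*(HAU)$. When $AHAZ$ is stored too, this takes one additional product with $A$ in each cycle.

\begin{theorem}\label{th:any}
Let $A$ be pd and $H$ be hpd. Let $Y_\star,Z_\star\in\C^{n\times m}$ be any matrices with $Y_\star^*AZ_\star$ nonsingular, and let $P_\star=I-AZ_\star(Y_\star^*AZ_\star)^{-1}Y_\star^*$. For real numbers $h_l$ and $\delta\ge0$, let
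\[
\Omega^\delta=\{z:\ \re(\bar\omega_lz)\le h_l+\delta,\ \ l=1,\dots,J\}.
\]
Assume that the field of values of $P_\star AH$ on $\range P_\star$, in the $H$ inner product, lies in $\Omega^0$. Let $\delta>0$ be such that $\Omega^\delta$ is bounded and does not contain $0$. Put
\[
E=\sum_{l=1}^J\operatorname{tr}(F_l-h_lI)_+,\qquad\chi=\|B\|/a .
\]
If $s\ge2m$, then in any run of directional recycling at most $E/\delta$ cycles have more than $k(\Omega^\delta,\eps/\chi)$ iterations.
\end{theorem}

The method knows the directions $\omega_l$, but not $Y_\star$, $Z_\star$ or the $h_l$. With restarts every $\ell>k(\Omega^\delta,\eps/\chi)$ iterations, the theorem gives $T\le p\,k(\Omega^\delta,\eps/\chi)+\ell E/\delta$.

\begin{proof}
The subspace $\{y:\ Y_\star^*y=0,\ Y_\star^*AHy=0\}$ of $\range P_\star$ has codimension at most $2m$ in $\C^n$. On it, $y^*HP_\star AHy=(H^{1/2}y)^*B(H^{1/2}y)$. By the min-max principle, each $F_l$ has at most $2m\le s$ eigenvalues larger than $h_l$. The same holds for every compression of $F_l$.

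Let $\Phi_l(\cU)$ be the trace of the positive part of the compression of $F_l-h_lI$ to $\cU$. Equivalently,
\[
\Phi_l(\cU)=\max\{\operatorname{tr}V^*(F_l-h_lI)V:\ V^*V=I,\ \range V\subset\cU\},
\]
where $V$ may have any number of columns, including none. So $\Phi_l$ is monotone under inclusion and superadditive on orthogonal subspaces. In a cycle of $k$ iterations,
\[
H^{1/2}A(\cZ+\cS_k)=H^{1/2}A\cZ\oplus\cD,\qquad\cD=B'\cK_k,
\]
and this sum is orthogonal. The update keeps every vector that contributes to $\Phi_l$. As in Lemma~\ref{lem:budget}, the sum of $\sum_l\Phi_l(\cD)$ over all the cycles is at most $E$. Hence, in all but at most $E/\delta$ cycles, the compression $B_\cD$ of $B$ to $\cD$ has its field of values in $\Omega^\delta$.

Consider one of these cycles, and let $q\in\mathbb P_{k-1}$. The vectors $B'\hat r_0,\dots,B'^k\hat r_0$ lie in $\cD$, so that $B'q(B')\hat r_0=q(B_\cD)B'\hat r_0$. Since $\|B'^{-1}\|\,\|B'\|\le\chi$, we obtain
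\[
\|r_{k-1}\|_H\le(1+\sqrt2)\,\chi\,\max_{\Omega^\delta}|q|\ \|r_0\|_H .
\]
If $k>k(\Omega^\delta,\eps/\chi)$, the right side can be made at most $\eps\|r_0\|_H$. This contradicts the stopping rule.
\end{proof}

\begin{remark}
The directions $\pm1,\pm\mathrm i$ give the rectangles studied in \cite{SS2}. A side $\re z\ge a_\star>0$ contributes at most $2ma_\star$ to $E$, however small the eigenvalues of $HM$ below $a_\star$ are. Both updates may also be used together. The proofs only require the new $\cZ$ to contain the selected vectors.
\end{remark}

\section{A lower bound for all matrix-vector algorithms}\label{sec:lower}

We now ask whether it can be much cheaper to compute eigenvectors first, or to use a block method. Given $\rho_1\ge\dots\ge\rho_n\ge0$, let $\mathcal A(\rho)$ be the set of complex matrices $A=I+N$, with $N$ skew-Hermitian and $|\lambda_j|\le\rho_j$ for all $j$. Here $M=I$ is known, so a product with $A$ also provides the products with $N$ and $A^*$. With $\rho_{n+1}=0$, let
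\[
L=\log(1/\eps),\qquad T_*=\min_{0\le m\le n}\{m+p\,\rho_{m+1}L\}.
\]
For $\eps\le1/2$, $H=I$ and $s\ge T_*$, Theorem~\ref{th:main} shows that pencil recycling takes at most $15(T_*+pL)$ products on this class.

\begin{theorem}\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Let $0<\eps\le\min\{1/2,\,1/(1+\rho_1^2)\}$ and $T_*\ge CpL$. Consider a randomized algorithm that accesses $A$ through at most $T$ adaptively chosen products $v\mapsto Av$. Suppose that for every $A\in\mathcal A(\rho)$, with probability at least $2/3$, it returns vectors with $\|e_i-Ax^{(i)}\|\le\eps$ for all $i=1,\dots,p$. Then $T\ge cT_*$.
\end{theorem}

The algorithm may have unlimited memory, and it knows all the right-hand sides in advance. Because the $\rho_j$ may decay, the hard instance must have dimension proportional to the number of products.

We use the Gaussian unitary ensemble (GUE), that is, Hermitian Gaussian matrices $W$ of order $n$ with $\mathbb E|W_{jk}|^2=1/n$. The following facts are standard \cite{AGZ,PS}. First, $\Pr(\|W\|>3)\to0$ as $n\to\infty$. Second, the mean density of the eigenvalues, divided by $n$, tends to $\sqrt{4-x^2}/(2\pi)$ uniformly on $[-1,1]$. Third, the eigenvalues form a determinantal process, and their number in an interval has variance at most its mean.

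\begin{lemma}\label{lem:gue}
There is an absolute constant $n_0$ for which the following holds. Let $\sigma\ge1$, $n\ge\max\{n_0,\,4096\,p\sigma\}$ and $\eps\le1/(1+9\sigma^2)$. Let $A=I+\mathrm i\sigma W$, with $W$ from the GUE. Suppose that an algorithm makes at most $T$ products, where
\[
T+p<\min\{n/10240,\ p\sigma L/320\}.
\]
Then, with probability at least $4/5$, we have $\|W\|\le3$ and at least one of the $p$ residuals has norm larger than $\eps$.
\end{lemma}

\begin{proof}
By conditioning on its random choices, we may take the algorithm to be deterministic. We append the outputs $x^{(i)}$ to its queries. After orthonormalizing and padding, it makes exactly $T'=T+p$ orthonormal queries $v_1,\dots,v_{T'}$, whose span contains the outputs. Let $\cV_t=\spann\{v_1,\dots,v_t\}$, and let $\mathcal F_t$ be the information obtained from the first $t$ queries. This information determines $v_{t+1}$. Given $\mathcal F_t$, the compression of $W$ to $\cV_t^\perp$ is again a Gaussian Hermitian matrix with entries of variance $1/n$. This follows by induction from unitary invariance, as in \cite{SER}.

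\emph{Step 1: notation.}
Let $X=A^{-1}[e_1,\dots,e_p]$, and let $X_t$ be its orthogonal projection onto $\cV_t^\perp$. Let $S_t$ be the Schur complement of $A$ on $\cV_t^\perp$. Then $\re S_t\ge I$, and $S_t^{-1}$ is the compression of $A^{-1}$ to $\cV_t^\perp$. Put $\phi_t=\|S_t^{-1}\|_F^2$.

The rows and columns of $A$ that correspond to $\cV_t$ are known at time $t$. Hence $S_t$ is the compression of $\mathrm i\sigma W$ plus a known matrix, and $S_tX_t=R_t$ for a known matrix $R_t$ with $p$ columns. In a known orthonormal basis of $\cV_t^\perp$ that begins with $v=v_{t+1}$, write
\[
S_t=\begin{pmatrix}*&*\\ \gamma&K\end{pmatrix},\qquad\gamma=d+\mathrm i\sigma g .
\]
Given $\mathcal F_t$, the vector $d$ is known, and $g$ is a complex Gaussian vector with covariance $I/n$, independent of $K$. Also, $\|K^{-1}\|\le1$. Let $R'$ be $R_t$ without its first row. Let $Q$ be the orthogonal projection onto $(\range K^{-1}R')^\perp$, and define
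\[
\zeta_t=\|QK^{-1}\gamma\|^{-2},\qquad\phi_t'=\|QK^{-1}\|_F^2 .
\]

\emph{Step 2: the effect of one query.}
Let $x=(x_1,x')$ lie in the range of $X_t$. Then $\gamma x_1+Kx'\in\range R'$. So $Qx'=-x_1QK^{-1}\gamma$, and $|x_1|^2\le\zeta_t\|x'\|^2$. Thus $X_t^*X_t-X_{t+1}^*X_{t+1}$ has rank at most one, and it lies between $0$ and $\zeta_tX_{t+1}^*X_{t+1}$. When $\zeta_t$ is finite, it follows that
\begin{equation}\label{eq:detstep}
\det(X_t^*X_t)\le(1+\zeta_t)\det(X_{t+1}^*X_{t+1}).
\end{equation}

Next let $y=(1,-K^{-1}\gamma)$. Then $S_ty=\Delta v$ with $\Delta=y^*S_ty$, and $|\Delta|\ge\|y\|^2\ge1/\zeta_t$. Because $\re S_t\ge I$, both $\|S_t^{-1}v\|^2$ and $\|S_t^{-*}v\|^2$ are at most $|v^*S_t^{-1}v|=1/|\Delta|$. As $S_{t+1}^{-1}$ is the trailing block of $S_t^{-1}$, we get
\begin{equation}\label{eq:phistep}
\phi_{t+1}\ge\phi_t-2\zeta_t .
\end{equation}

Finally, $S_t^{-1}-\operatorname{diag}(0,K^{-1})$ has rank one and norm at most $2$, and $I-Q$ has rank at most $p$. Therefore
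\begin{equation}\label{eq:phiprime}
\phi'_t\ge(\sqrt{\phi_t}-2)_+^2-p .
\end{equation}

\emph{Step 3: the mean of $\zeta_t$.}
Condition on $\mathcal F_t$ and $K$, and let $\varsigma_j\le1$ be the singular values of $QK^{-1}$. For $u>0$, the Laplace transform of a noncentral Gaussian square is at most that of the centered one. Hence
\[
\mathbb E\,e^{-u/\zeta_t}\le\prod_j\big(1+u\sigma^2\varsigma_j^2/n\big)^{-1}\le(1+u\sigma^2/n)^{-\phi'_t}.
\]
Integration over $u$ shows that the conditional mean of $\zeta_t$ is at most $n/(\sigma^2(\phi'_t-1))$ if $\phi_t'>1$.

Put $\nu=n/\sigma\ge4096\,p$, and let $\mathcal E_t$ be the event $\phi'_t\ge1+\nu/32$. It depends only on $\mathcal F_t$ and $K$, so $\mathbb E[\zeta_t\mathbf 1_{\mathcal E_t}]\le32/\sigma$. By Markov's inequality, with probability at least $9/10$,
\begin{equation}\label{eq:markov}
\sum_{t<T'}\zeta_t\mathbf 1_{\mathcal E_t}\le320\,T'/\sigma\le\nu/32 .
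\end{equation}

\emph{Step 4: conclusion.}
For large $n_0$, the number of eigenvalues of $W$ in $[-1/\sigma,1/\sigma]$ has mean at least $\nu/2$. By Chebyshev's inequality, it is at least $\nu/4$ except with probability $8/\nu$. Each of these eigenvalues contributes at least $1/2$ to $\phi_0=\|A^{-1}\|_F^2$. So, with probability at least $4/5$, we have \eqref{eq:markov}, $\phi_0\ge\nu/8$ and $\|W\|\le3$ simultaneously. Assume this from now on.

We show by induction that $\mathcal E_t$ holds for all $t<T'$. If $\mathcal E_0,\dots,\mathcal E_{t-1}$ hold, then $\phi_t\ge\nu/16$ by \eqref{eq:phistep} and \eqref{eq:markov}. Both $\sqrt\nu$ and $p$ are at most $\nu/64$. So \eqref{eq:phiprime} gives $\phi_t'\ge\nu/16-\sqrt\nu+4-p\ge1+\nu/32$, as required.

We have $\|A\|^2\le1+9\sigma^2\le1/\eps$, and hence $\det(X^*X)\ge\eps^p$. By \eqref{eq:detstep} and \eqref{eq:markov},
\[
\det(X_{T'}^*X_{T'})\ge e^{-320T'/\sigma}\,\eps^p>\eps^{2p}.
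\]
By Hadamard's inequality, some column $i$ of $X_{T'}$ has norm larger than $\eps$. Since $x^{(i)}\in\cV_{T'}$ and $\|A^{-1}\|\le1$, we conclude that $\|e_i-Ax^{(i)}\|\ge\|A^{-1}e_i-x^{(i)}\|>\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $n'=\lceil T_*/2\rceil\le n$. Taking $m=n'-1$ in the definition of $T_*$ shows that $p\rho_{n'}L\ge T_*/2$. Let $\sigma=T_*/(12000\,pL)$. Then $3\sigma\le\rho_{n'}$, and $n'\ge4096\,p\sigma$ because $L\ge\log2$. For large $C$, we also have $\sigma\ge1$ and $n'\ge n_0$.

Let $A=(I+\mathrm i\sigma W)\oplus I$, with $W$ from the GUE of order $n'$. This matrix belongs to $\mathcal A(\rho)$ when $\|W\|\le3$. An algorithm for $A$ gives one for its first block, with no more products. By assumption, the probability that $A\in\mathcal A(\rho)$ and the algorithm fails is at most $1/3$. Lemma~\ref{lem:gue} therefore forces
\[
T+p\ge\min\{n'/10240,\ p\sigma L/320\}=T_*/(320\cdot12000).
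\]
Since $p\le T_*/(C\log2)$, the result follows for large $C$.
\end{proof}

\section{Illustration: Convection-Diffusion-Reaction}\label{sec:cdr}

Consider the model problem of \cite{SS1},
\[
c_0u+\operatorname{div}(\mathbf wu)-\operatorname{div}(\nu\nabla u)=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D,
\]
on a bounded domain $D\subset\mathbb R^d$. Assume that the coefficients are bounded, $\nu\ge\nu_0>0$, and $c_0+\frac12\operatorname{div}\mathbf w$ is bounded and nonnegative. We use a Galerkin discretization in any finite-dimensional subspace of $H^1_0(D)$, and define the P\'eclet number $\mathrm{Pe}=\|\mathbf w\|_\infty|D|^{1/d}/\nu_0$.

\begin{theorem}\label{th:cdr}
Let $H$ be hpd, $\Gamma=p\,\kappa\log(4/\eps)$ and $s\ge2(\Gamma\,\mathrm{Pe})^{d/(d+1)}$. For any $p$ right-hand sides, pencil recycling without restarts takes
\[
T\le5\Gamma+C_d\,(\Gamma\,\mathrm{Pe})^{d/(d+1)}
\]
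iterations, where $C_d$ depends only on $d$.
\end{theorem}

\begin{proof}
We compare the pencil with the Laplacian, in the usual way; see, e.g., \cite{FKLR}. If $x$ is the coefficient vector of a discrete function $u$, then
\[
x^*Mx\ge\nu_0\|\nabla u\|_{L^2}^2,\qquad|x^*Nx|\le\|\mathbf w\|_\infty\|\nabla u\|_{L^2}\|u\|_{L^2}.
\]
The $j$-th Dirichlet eigenvalue of the Laplacian on $D$ is at least $c_d(j/|D|)^{2/d}$, with $c_d>0$ depending only on $d$ \cite{LY}. If $u$ is orthogonal to the first $j-1$ eigenfunctions, it follows that $|x^*Nx|\le c_d^{-1/2}\,\mathrm{Pe}\,j^{-1/d}\,x^*Mx$. This imposes at most $j-1$ constraints on $x$. Applying the min-max principle to both signs gives
\[
|\lambda_{2j-1}|\le c_d^{-1/2}\,\mathrm{Pe}\,j^{-1/d}.
\]
Use Theorem~\ref{th:main} with $m=2j-2$ and $j=\max\{1,\lceil(\Gamma\,\mathrm{Pe})^{d/(d+1)}\rceil\}$.
\end{proof}

The mesh enters only through $\kappa$. The part of the count that is due to convection grows sublinearly in the number of systems. For example, let $d=2$, and fix $\kappa$ and $\eps$. The average cost of a system is then $O(1+\mathrm{Pe}^{2/3}p^{-1/3})$ iterations, which is bounded once $p\ge\mathrm{Pe}^2$. Theorem~\ref{th:lower} applies to the class of matrices with this decay of the $|\lambda_j|$. It is not a lower bound for the finite element matrices themselves.

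\section{Conclusions}

For positive definite matrices with a Hermitian preconditioner, the benefit of deflating the dominant eigenvectors of $Nz=\lambda Mz$ can be obtained without computing them. When GMRES is weighted by its preconditioner, each cycle block triangularizes the matrix by congruence. The phase inequality then turns every delay into progress that truncation preserves. For a fixed matrix and without restarts, the overhead in our bound is two iterations for each outlier, over the entire sequence. For complex matrices with $M=I$, small tolerances and sufficient memory, the total is optimal in the worst case, up to a constant factor and a term $O(p\log(1/\eps))$.

The analysis is for exact arithmetic, and it does not count orthogonalization or the small eigenproblems. We have not reported numerical experiments. The behavior in finite precision, and the cases of other weights and of an indefinite Hermitian part, are left open.

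\end{document}
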